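# Learning Dense Causal Structures from a Linear Number of Samples Using High-Order Regression Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

We answer two questions about regression-based causal discovery in linear non-Gaussian acyclic models. The first is how many samples an efficient algorithm needs when the graph on $n$ variables is arbitrary. The second is how many regressors a test can use before its residuals stop revealing causal directions.

For the first question, we give a polynomial-time algorithm that finds all ancestor relations from $O(n)$ samples. When the edge weights are bounded above and below in magnitude, it finds the whole graph from $O(n\log n)$ samples. Both orders are optimal. The algorithm needs no sparsity, no faithfulness and no bound on the condition number.

For the second question, we show that the worst-case threshold for orienting an edge from $N$ samples with $k$ regressors is $N-k\asymp N^{3/4}$. When the noise terms share their kurtosis, this gives a sample complexity of $n+\tilde\Theta(n^{3/4})$ for the ancestor relations, again attained in polynomial time.

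## Introduction

In a linear non-Gaussian acyclic model (LiNGAM), the observed distribution determines the causal graph (Shimizu et al. 2006). Directions can be read from regressions, because the residual of a variable on its causes is independent of those causes.

The CAPA method of Zhang et al. (2019) combines this idea with recursive partitioning, so that each test has low *order*, that is, few regressors. Its motivation is that high-order tests are unreliable. Its authors also note that the original LiNGAM algorithm usually becomes unreliable below $2n$ samples.

Partitioning cannot always help. A complete graph cannot be split, and a variable may have almost all the others as parents. Dense graphs also raise a second difficulty: even with bounded weights, the condition number of the covariance matrix can be exponential in $n$. Independent component analysis (ICA) is insensitive to conditioning, but there is evidence that efficient ICA needs about $n^2$ samples (Auddy and Yuan 2025).

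We show that acyclic models escape this quadratic cost. Our method is called **SPAR** (**SP**ectral **A**ncestor **R**ecovery). It tests a residual against all linear combinations of its regressors at once, by an eigenvalue computation. We also determine the largest order at which any test can orient an edge. The results are as follows, and every upper bound is achieved in polynomial time.

| Task | Worst-case requirement | Theorems |
|---|---|---|
| All ancestor relations | $N=\Theta(n)$ | 2, 4 |
| The exact graph, with bounded weights | $N=\Theta(n\log n)$ | 3 |
| One direction, with $k$ regressors | $N-k=\Theta(N^{3/4})$ | 4 |
| All ancestor relations, with a common kurtosis | $N=n+\tilde\Theta(n^{3/4})$ | 4, 5 |

Here $\tilde\Theta$ hides logarithmic factors.

## Related Work

SADA (Cai, Zhang, and Hao 2017) and CAPA cope with small samples by splitting the variable set. DirectLiNGAM (Shimizu et al. 2011) uses successive regressions and pairwise independence tests. Yanashima, Kanamori, and Suzuki (2026) showed that it degenerates when $N<n$. Our lower bound applies to every algorithm and extends beyond $N=n$.

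Wang and Drton (2020) proved high-dimensional consistency under an in-degree bound $d$ and a faithfulness condition. Oh, Han, and Park (2025) obtained the sample size $d\log(n/d)$ for sub-Gaussian noise. The latest form of that result, which also allows feedback, examines $n^{O(d)}$ candidate sets in the acyclic case. It assumes separation margins and covariance eigenvalues in a fixed interval $[1/\lambda,\lambda]$ (Oh, Han, and Park 2026). The eigenvalue condition allows a node at most $\lambda^2/\beta^2$ parents of weight at least $\beta$, so it excludes dense graphs with weights of constant size.

For general ICA, Auddy and Yuan (2025) showed that the optimal sample size is linear in the dimension, but quadratic for low-degree polynomial algorithms. To our knowledge, no polynomial-time guarantee with a linear sample size was known for dense, ill-conditioned LiNGAMs.

Several of our ingredients come from earlier work:

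- Repeated deletion of sinks is the strategy of RESIT (Peters et al. 2014).
- Linear regression and constant conditional variance characterize normality for linear forms (Lukacs and Laha 1964). Li et al. (2026) built an independence test on these two conditional moments. We need a quantitative version of the characterization.
- Our matrix statistic resembles sliced average variance estimation (Cook and Weisberg 1991).
- Estimating kurtosis from residuals goes back to Anscombe (1961). Sogawa et al. (2011) selected exogenous variables by their non-Gaussianity.
- Our lower bound uses a higher-order Stein kernel, as studied by Fathi (2021).

## The SPAR Method

### The Framework

Let $V=\{1,\dots,n\}$ and
$$x_j=\mu_j+\sum_l B_{jl}x_l+\sigma_j\varepsilon_j,\qquad j\in V,$$
where the $\varepsilon_j$ are independent with mean 0 and variance 1. The graph $G$ has the edge $l\to j$ when $B_{jl}\ne0$, and it is acyclic. We observe $N$ independent samples.

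An edge is *basic* if it is the only directed path between its endpoints. Every edge on a longest directed path between two nodes is basic.

**Definition 1** *Fix $K\ge3$, $\kappa>0$ and $0<\beta\le1/2$. The class $\mathcal M_n$ consists of the models in which*

1. *each $\varepsilon_j$ has $E\varepsilon_j^4\le K$ and is at Kolmogorov distance at least $\kappa$ from $\mathcal N(0,1)$;*
2. *$1/K\le\sigma_j\le K$ for each $j$;*
3. *$|B_{jl}|\ge\beta$ on each basic edge.*

The other weights are unrestricted, so paths may cancel and the variables may be nearly collinear. Unless stated otherwise, constants $C$ and those in $O(\cdot)$ depend only on $K,\kappa,\beta$. The algorithms know these three numbers.

Our lower bounds use the noise
$$\varepsilon^*=(\xi+g)/\sqrt2,$$
where $\xi$ is uniform on $[-\sqrt3,\sqrt3]$ and $g$ is an independent standard Gaussian. Its fourth cumulant is $-0.3$. We take $\kappa\le0.3$ small enough that $\varepsilon^*$ satisfies Condition 1.

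A set $S\subseteq V$ is *ancestral* if it contains the parents of its members. A *sink* of $S$ is a member with no child in $S$. Deleting a sink leaves an ancestral set. Alg. 1 reduces the learning problem to a test Sink$(j,S)$, which is described next.

**Algorithm 1** SPAR

```
1: Input: N samples.  Output: the ancestor set An(v) of each v.
2: Set S = V and let π be an empty list.
3: while S is not empty do
4:     Find j in S accepted by Sink(j,S); abort if there is none.
5:     Put j at the front of π and delete it from S.
6: for each v in V do
7:     Let S consist of v and the nodes before v in π.
8:     for each j before v in π, from last to first, do
9:         if Sink(j,S) accepts then delete j from S.
10:    Set An(v) = S \ {v}.
```

### Finding Sinks

The test uses two constants $\tau$ and $\delta$, chosen in Theorems 1 and 2.

**Step 1.** Regress $x_j$ by least squares on a constant and the other variables of $S$. Let $\hat\sigma(j,S)$ be the root mean square residual. Reject if $\hat\sigma(j,S)<1/(2K)$. Otherwise, divide the residual vector by $\hat\sigma(j,S)$ to obtain $\hat r\in\mathbb R^N$.

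**Step 2.** Let the columns of $Q$ be an orthonormal basis for the span of the regressors in $\mathbb R^N$. For $f\in\{\cos,\sin\}$ and $t\in\{0,\delta,2\delta,\dots\}\cap[0,1]$, let $\Delta_{f,t}$ be the diagonal matrix of the values $f(t\hat r_1),\dots,f(t\hat r_N)$, centered by their average.

**Step 3.** Accept if and only if
$$\hat D(j,S):=\max_{f,t}\|Q^\top\Delta_{f,t}Q\|<\tau/2,$$
where $\|\cdot\|$ is the operator norm.

To define the population counterparts, let $L$ be the span of $1$ and the variables $x_l$, $l\in S\setminus\{j\}$. Let $\sigma(j,S)$ be the standard deviation of the residual of $x_j$ on $L$, and let $r$ be this residual scaled to variance 1. Put
$$D(j,S)=\max_{f\in\{\cos,\sin\}}\ \max_{0\le t\le1}\ \max_{z\in L,\ Ez^2=1}\big|\mathrm{Cov}(f(tr),z^2)\big|.$$
Then $\hat D$ is this expression under the empirical distribution, with $t$ restricted to the grid. The following gap is independent of the dimension and the condition number.

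**Theorem 1** *There is $\tau=\tau(K,\kappa,\beta)>0$ such that the following holds for every model in $\mathcal M_n$, every ancestral $S$ and every $j\in S$.*

1. *If $j$ is a sink of $S$, then $\sigma(j,S)\ge1/K$ and $D(j,S)=0$.*
2. *Otherwise, $\sigma(j,S)<1/(4K)$ or $D(j,S)\ge\tau$.*

*Proof:* For $s>0$, let $\omega(s)$ be the infimum of
$$\max_{0\le t\le s}\big|Ee^{it\varepsilon}-e^{-t^2/2}\big|$$
over standardized laws satisfying Condition 1. We claim that $\omega(s)>0$. If not, tightness gives a weak limit of such laws whose characteristic function is Gaussian near zero. The limit has Gaussian moments and is therefore $\mathcal N(0,1)$. Its distribution function is continuous, so the Kolmogorov distances tend to zero, a contradiction. Set
$$\gamma=\beta/(4K^2),\qquad \tau=\gamma\,\omega(\gamma)/30 .$$

Since $S$ is ancestral, $1$ and $(x_c)_{c\in S}$ span the same space as the orthonormal family $1,(\varepsilon_c)_{c\in S}$. Within this space, $L$ is the orthogonal complement of $r$. Write $r=\sum_{c\in S}h_c\varepsilon_c$. Taking the inner product of $r$ with the equation for $x_c$ gives
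$$h_c=\sigma(j,S)\,\frac{\mathbf 1\{c=j\}-B_{cj}}{\sigma_c}.\tag{1}$$
If $j$ is a sink, then $r=\varepsilon_j$, $\sigma(j,S)=\sigma_j$, and $r$ is independent of $L$. This proves the first statement.

Suppose now that $j$ has a child in $S$ and that $\sigma(j,S)\ge1/(4K)$. A longest path from $j$ to that child begins with a basic edge $j\to c$, where $c\in S$. By (1), both $h_j$ and $|h_c|$ are at least $\gamma$. Hence
$$r=a\varepsilon_j+b\eta,\qquad a,b\ge\gamma,\qquad a^2+b^2=1,$$
where $\eta$ is a unit-variance combination of the other noises in $S$.

The variable $z=b\varepsilon_j-a\eta$ is orthogonal to $r$, so it lies in $L$. Assume for contradiction that $D:=D(j,S)<\tau$. As $\omega\le2$, we have $D<\gamma/15$. Applying the definition of $D$ to $z$ and to $(1\pm z)/\sqrt2$ gives
$$|E[ze^{itr}]|\le\sqrt2D,\qquad |E[(z^2-1)e^{itr}]|\le\sqrt2D\qquad(0\le t\le1).$$

On $[0,1]$, the characteristic functions of $r$, $a\varepsilon_j$ and $b\eta$ have real part at least $1/2$. We may therefore define
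$$p(t)=\frac{d}{dt}\log Ee^{ita\varepsilon_j}+a^2t,\qquad q(t)=\frac{d}{dt}\log Ee^{itb\eta}+b^2t,$$
$$F_1=\frac ba\,p-\frac ab\,q,\qquad F_2=\frac{b^2}{a^2}\,p+\frac{a^2}{b^2}\,q .$$
Independence of $\varepsilon_j$ and $\eta$ yields
$$\frac{E[ze^{itr}]}{Ee^{itr}}=-iF_1,\qquad \frac{E[(z^2-1)e^{itr}]}{Ee^{itr}}=-F_1^2-F_2'.$$
Thus $|F_1|\le3D$ and $|F_2'|\le3D+9D^2\le12D$. Since $F_2(0)=0$, also $|F_2|\le12D$.

The identity $p/a^2=F_2+(a/b)F_1$ now gives $|p|\le15D/\gamma<1$. Consequently, for $0\le t\le1$,
$$\big|Ee^{ita\varepsilon_j}-e^{-a^2t^2/2}\big|\le\Big|\exp\Big(\int_0^tp\Big)-1\Big|\le\frac{30D}{\gamma}<\omega(\gamma).$$
Since $a\ge\gamma$, this contradicts the definition of $\omega$. ∎

**Example 1.** Let $x_1=\varepsilon_1$ and $x_l=2x_{l-1}+\varepsilon_l$ for $2\le l\le n-2$. Put $v=x_{n-2}$, $x=v+\varepsilon_{n-1}$ and $y=x+\varepsilon_n$. The residual of $x$ on all other variables is $(\varepsilon_{n-1}-\varepsilon_n)/2$, which is independent of $x_1,\dots,x_{n-2}$. After standardization, $y$ differs from $v$ by only $O(2^{-n})$ in $L^2$. So $x$ looks like a sink if its residual is compared with one regressor at a time. Step 3 detects the dependence through the combination $y-v$.

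## Theoretical Analysis

**Uniform convergence.** Write $\hat E$ for the sample average. Let $\bar\varepsilon=(1,\varepsilon_1,\dots,\varepsilon_n)$, $\hat\Sigma=\hat E\bar\varepsilon\bar\varepsilon^\top$ and
$$\Phi_{h,u}=e^{i\langle h,\bar\varepsilon\rangle}\langle u,\bar\varepsilon\rangle^2 .$$
The next lemma concerns only the noises, so the weights play no role in it.

**Lemma 1** *For each $0<\delta<1$ there is $C(K,\delta)$ such that, if $N\ge C(K,\delta)\,n$, then with probability at least $0.99$,*
$$\sup_{|h|,|u|\le2}|\hat E\Phi_{h,u}-E\Phi_{h,u}|\le\delta .$$

*Proof:* We first show that $\|\hat\Sigma-I\|\le\delta/20$ with probability at least $0.995$. Split $\varepsilon_j=\varepsilon_j'+\varepsilon_j''$, where $\varepsilon_j'$ is the centered version of $\varepsilon_j\mathbf 1\{|\varepsilon_j|\le R\}$. Then $E(\varepsilon_j'')^2\le K/R^2$ and $E(\varepsilon_j'')^4\le16K$.

Latała (2005) proved that a matrix $Y$ with independent centered entries satisfies
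$$E\|Y\|\le C\Big[\max_s\Big(\sum_jEY_{sj}^2\Big)^{1/2}+\max_j\Big(\sum_sEY_{sj}^2\Big)^{1/2}+\Big(\sum_{s,j}EY_{sj}^4\Big)^{1/4}\Big].$$
So the sample matrix of $\varepsilon''$, divided by $\sqrt N$, has expected norm $O(1/R+(n/N)^{1/4})$.

The vector $(1,\varepsilon')$ is sub-Gaussian with a constant depending only on $R$. With probability at least $0.999$, its sample second-moment matrix is within $C_R\sqrt{n/N}$ of its expectation (Vershynin 2012, Theorem 5.39 and Remark 5.40). That expectation is within $O(1/R)$ of $I$. Choose $R$ large and then $N/n$ large. Markov's inequality and the triangle inequality for singular values give the claim.

Next, $E\langle u,\bar\varepsilon\rangle^4=O(1)$ for $|u|\le2$. Choose $T=T(K,\delta)$ so that $E(\langle u,\bar\varepsilon\rangle^2-T)_+\le\delta/5$ for all such $u$, and put
$$\Phi^T_{h,u}=e^{i\langle h,\bar\varepsilon\rangle}\min\{\langle u,\bar\varepsilon\rangle^2,T\}.$$
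This is a bounded Lipschitz function of two linear forms. When $\|\hat\Sigma\|\le2$, the Cauchy–Schwarz inequality shows that $\hat E\Phi^T$ and $E\Phi^T$ are Lipschitz in $(h,u)$, with a constant depending only on $T$. Hoeffding's inequality on a net of size $e^{C(K,\delta)n}$ therefore gives
$$\sup_{h,u}|\hat E\Phi^T_{h,u}-E\Phi^T_{h,u}|\le\delta/5,$$
except on a further event of probability at most $0.005$, once $N/n$ is large enough.

Finally, $|\Phi_{h,u}-\Phi^T_{h,u}|=\Phi_{0,u}-\Phi^T_{0,u}$. This variable has expectation at most $\delta/5$. By the two uniform bounds just proved, its sample average is at most $3\delta/5$. Adding the three errors completes the proof. ∎

**Correctness and completeness.**

**Theorem 2** *For suitable constants $\delta$ and $C$, the following holds for every model in $\mathcal M_n$. If $N\ge Cn$, then SPAR returns the exact ancestor set of every node with probability at least $0.99$.*

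*Proof:* Work on the event of Lemma 1. Taking $h=0$ there gives $\|\hat\Sigma-I\|\le\delta$. We show that Sink$(j,S)$ is correct simultaneously for all ancestral $S$ and all $j\in S$.

Restrict $\bar\varepsilon$ and $\hat\Sigma$ to the constant coordinate and the coordinates in $S$. Write $r=\langle h,\bar\varepsilon\rangle$ with $|h|=1$. The regressors span $\{\langle u,\bar\varepsilon\rangle:u\perp h\}$, and $x_j-\sigma(j,S)r$ belongs to this span. The vector $\hat\Sigma^{-1}h/(h^\top\hat\Sigma^{-1}h)$ differs from $h$ by an element of $h^\perp$, and it is $\hat\Sigma$-orthogonal to $h^\perp$. It follows that
$$\hat\sigma(j,S)=\frac{\sigma(j,S)}{\sqrt{h^\top\hat\Sigma^{-1}h}},\qquad \hat r=\langle\hat h,\bar\varepsilon\rangle,\qquad \hat h=\frac{\hat\Sigma^{-1}h}{\sqrt{h^\top\hat\Sigma^{-1}h}}.$$
Hence $\hat\sigma(j,S)/\sigma(j,S)=1+O(\delta)$ and $|\hat h-h|=O(\delta)$. Also, $\hat E\langle u,\bar\varepsilon\rangle^2=(1+O(\delta))|u|^2$ for every $u$.

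Let $u_0=(1,0,\dots,0)$. For $z=\langle u,\bar\varepsilon\rangle$, the two covariances in the definition of $D$ are the real and imaginary parts of
$$E\Phi_{th,u}-E\Phi_{th,u_0}\,E\Phi_{0,u}.$$
The same formula holds for $\hat D$, with $\hat E$ and $\hat h$. By the fourth-moment bound, $E\Phi_{h,u}$ is $O(1)$-Lipschitz on $|h|,|u|\le2$. Together with Lemma 1, this gives $|\hat D(j,S)-D(j,S)|=O(\delta)$, including the error from the grid.

Choose $\delta$ so that this error is below $\tau/2$ and $\hat\sigma(j,S)/\sigma(j,S)\in(1/2,2)$. By Theorem 1, the test then accepts exactly the sinks.

All sets visited by Alg. 1 are therefore ancestral, and $\pi$ is a causal order. When line 9 examines $j$, by induction the members of $S$ after $j$ are exactly $v$ and the ancestors of $v$ that come after $j$. Thus $j$ has a child in $S$ if and only if it is an ancestor of $v$. ∎

Theorem 4 below shows that more than $n$ samples are necessary.

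**Time complexity.** Alg. 1 makes at most $n^2$ tests. Each needs one orthogonalization and a constant number of matrix products. Step 3 amounts to checking that the matrices $\frac\tau2I\pm Q^\top\Delta_{f,t}Q$ are positive definite. The total cost is $O(Nn^4)$ operations in real arithmetic.

**Recovering every edge.** Let $\mathcal M_n'\subset\mathcal M_n$ consist of the models with $\beta\le|B_{jl}|\le1/\beta$ on all edges. It contains models for every acyclic graph.

**Theorem 3** *On $\mathcal M_n'$, the graph can be recovered in polynomial time from $O(n\log n)$ samples with probability at least $0.99$. Every algorithm with this guarantee needs $\Omega(n\log n)$ samples.*

*Proof:* Divide the data into $O(\log n)$ batches of size $N_0=C'n$. In each batch, run SPAR and regress each $x_j$ on a constant and its estimated ancestors. Vote for $l\to j$ if $l$ is one of these ancestors and $|\hat B_{jl}|\ge\beta/2$.

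Let $S$ be the true ancestor set of $j$, and let $l\in S$. Equation (1) and $|h|=1$ give $\sigma(l,S)^{-2}\le nK^2/\beta^2$. Consider the event that the regressors $(1,x_S)$ have full rank and $\hat\sigma(l,S)\ge\sigma(l,S)/2$. It contains the event used in Theorem 2, and it depends only on the samples of $x_S$.

Condition on such samples. Since $\varepsilon_j$ is independent of $x_S$, the coefficient of $x_l$ in the regression on $(1,x_S)$ is unbiased, with variance
$$\frac{\sigma_j^2}{N_0\,\hat\sigma(l,S)^2}\le\frac{4K^4}{C'\beta^2}.$$
For large $C'$, Theorem 2 and Chebyshev's inequality show that each vote is correct with probability at least $0.9$. Taking majorities, Hoeffding's inequality and a union bound over pairs prove the upper bound.

For the lower bound, let $q$ be the largest power of two with $2q+1\le n$. Let $H$ be a $q\times q$ Hadamard matrix, so that its entries are $\pm1$ and $H^\top H=qI$. Give every noise the law of $\varepsilon^*$. Take roots $s_1,\dots,s_q$ and define
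$$c_l=\sum_jH_{lj}s_j+\varepsilon_l\quad(1\le l\le q),\qquad y=\sum_js_j+\sum_lc_l+\varepsilon_y .$$
The remaining nodes are isolated. Call this model 0. For $1\le j\le q$, model $j$ adds to the equation for $y$ the term
$$\frac1q\sum_lH_{lj}c_l-s_j=\frac1q\sum_lH_{lj}\varepsilon_l .$$
This deletes the edge $s_j\to y$ and changes each weight $c_l\to y$ to $1\pm1/q$. For large $n$, these models lie in $\mathcal M_n'$ and have distinct graphs.

The law of $\varepsilon^*$ has a Gaussian summand of variance $1/2$. By data processing, shifting it by $t$ costs at most $t^2$ in Kullback–Leibler divergence. The added term has second moment $1/q$, so model $j$ has divergence at most $1/q$ per sample from model 0. By Fano's inequality, the worst-case error probability is at least $1-(N/q+\log2)/\log q$. This is at least $1/2$ when $q\ge16$ and $N\le(q\log q)/4$. ∎

## Performance Limits

**The largest usable order.** Let $Z$ be an $N\times k$ matrix of covariates. Suppose that, in each sample,
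$$x=\ell_1(Z)+\sigma_1\varepsilon_1,\qquad y=\ell_2(Z)+wx+\sigma_2\varepsilon_2,\tag{2}$$
or that the same equations hold with $x$ and $y$ exchanged. Here $\ell_1,\ell_2$ are unknown affine functions of the corresponding row of $Z$. The noises are standardized, i.i.d. across samples, and independent of each other and of $Z$.

We assume $\beta\le|w|\le1/\beta$ and $1/K\le\sigma_1,\sigma_2\le K$. We also assume that each noise satisfies
$$|\kappa_4(\varepsilon)|\ge\kappa,\qquad \|\varepsilon\|_p\le Kp\quad(p\ge2),\tag{3}$$
where $\kappa_4$ is the fourth cumulant and $\|\cdot\|_p$ is the $L^p$ norm. Uniform and Laplace noises satisfy (3), as does $\varepsilon^*$.

**Theorem 4**

1. *If $N-k\ge CN^{3/4}$, a polynomial-time test finds the direction in (2) with probability at least $0.99$, whatever $Z$ is.*
2. *Let $n=k+2$ be large and $N\le n+n^{3/4}/10$. For every algorithm there is a model in $\mathcal M_n$ of the form (2), with all noises distributed as $\varepsilon^*$, on which the algorithm fails to give the correct direction with probability at least $0.4$.*

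Both parts are governed by one quantity. For an orthogonal projection $P$ of rank $m\ge1$ on $\mathbb R^N$, define
$$\Lambda=\sum_{s,t}P_{st}^4 .$$
Since $\sum_tP_{tt}=m$, Jensen's inequality gives
$$\Lambda\ge m^4/N^3.\tag{4}$$
We show that residuals reveal non-Gaussianity when $\Lambda$ is large, and that they can conceal it when $\Lambda$ is small. We then show that (4) is nearly attained.

For a residual vector $\rho=Pe$, define
$$\hat\sigma^2=\frac{|\rho|^2}{m},\qquad \hat\kappa_4=\frac1\Lambda\sum_t\big(\rho_t^4-6\hat\sigma^2P_{tt}\rho_t^2+3\hat\sigma^4P_{tt}^2\big).$$
These are homogeneous polynomials in $\rho$ of degrees 2 and 4.

**Lemma 2** *Let $P$ be fixed. Let $e_1,\dots,e_N$ be independent copies of a unit-variance linear combination of independent standardized noises satisfying (3). For each $p\ge2$, with probability at least $1-2\exp(-p)$,*
$$|\hat\sigma^2-1|\le Cp^4m^{-1/2},\qquad |\hat\kappa_4-\kappa_4(e_1)|\le Cp^8(\Lambda^{-1/2}+\Lambda^{-1}).$$

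*Proof:* Martingale differences satisfy $\|\sum d_s\|_p^2\le(p-1)\sum\|d_s\|_p^2$ for $p\ge2$ (Rio 2009). This gives $\|e_1\|_p\le Kp^{3/2}$. By induction on $q$, it also gives, for centered functions $f_1,\dots,f_q$,
$$\Big\|\sum_{s_1<\dots<s_q}c_{s_1\dots s_q}\prod_{l=1}^qf_l(e_{s_l})\Big\|_p\le p^{q/2}\,|c|\prod_{l=1}^q\|f_l(e_1)\|_p,\tag{5}$$
where $|c|$ is the Euclidean norm of the coefficient array.

Let $W$ be the sum defining $\Lambda\hat\kappa_4$, with $\hat\sigma$ replaced by 1. Let $u_t$ be row $t$ of $P$, and put $T=\sum_tu_t^{\otimes4}$. Then $|T|^2=\Lambda$. Compare coefficients of $\theta^4$ in
$$\exp\big(\theta\langle u_t,e\rangle-\theta^2P_{tt}/2\big)=\prod_s\exp\big(\theta P_{ts}e_s-\theta^2P_{ts}^2/2\big),$$
and sum over $t$. This gives
$$W=\sum_{s_1,\dots,s_4}T_{s_1s_2s_3s_4}\prod_s\mathrm{He}_{\nu_s}(e_s),$$
where $\nu_s$ counts the occurrences of $s$ among the four indices and $\mathrm{He}_\nu$ is the monic Hermite polynomial of degree $\nu$.

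The means of $\mathrm{He}_1(e_1),\dots,\mathrm{He}_4(e_1)$ are $0$, $0$, $Ee_1^3$ and $\kappa_4(e_1)$. Hence
$$EW=\kappa_4(e_1)\sum_sT_{ssss}=\kappa_4(e_1)\Lambda .$$
Center $\mathrm{He}_3$ and $\mathrm{He}_4$. Then $W-EW$ consists of a bounded number of sums of the form (5), each with $|c|=O(\sqrt\Lambda)$ and total degree at most 4, and the linear term
$$4Ee_1^3\sum_s(v_s-T_{ssss})e_s,\qquad v_s=\sum_tP_{st}\sum_lP_{tl}^3 .$$
This term also has coefficient norm $O(\sqrt\Lambda)$, because
$$|v|^2\le\sum_t\Big(\sum_lP_{tl}^3\Big)^2\le\sum_tP_{tt}\sum_lP_{tl}^4\le\Lambda .$$
Therefore $\|W-EW\|_p\le Cp^8\sqrt\Lambda$.

It remains to account for estimating the variance. Put $X=\hat\sigma^2-1$ and $Y=\sum_tP_{tt}(\rho_t^2-P_{tt})$. Direct expansion gives
$$\Lambda\hat\kappa_4=W-6XY+3X^2\sum_tP_{tt}^2 .$$
Both $mX$ and $Y$ are centered quadratic forms in $e$ whose matrices have Frobenius norm at most $\sqrt m$. By (5), their $L^{2p}$ norms are at most $Cp^4\sqrt m$. Since $\sum_tP_{tt}^2\le m$, the last two terms in the expansion have $L^p$ norm at most $Cp^8$. Markov's inequality for $p$-th powers finishes the proof. ∎

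**Lemma 3** *Write $P=UU^\top$, where $U$ has $m$ orthonormal columns. If $e$ has independent coordinates distributed as $\varepsilon^*$, then $U^\top e$ is within total variation distance $\sqrt\Lambda/4$ of $\mathcal N(0,I_m)$.*

*Proof:* For $\xi$ uniform on $[-\sqrt3,\sqrt3]$ and smooth $f$, three integrations by parts give
$$E[\xi f(\xi)-f'(\xi)]=E[\psi(\xi)f'''(\xi)],\qquad \psi(x)=-\frac{(3-x^2)^2}{24}.\tag{6}$$
On this interval, $|\psi|\le3/8$.

Fix a Borel set $A\subseteq\mathbb R^m$ and put $\varphi(y)=E[\mathbf 1_A(y+g)-1/2]$, where $g\sim\mathcal N(0,I_m)$. For a symmetric 4-tensor $T$, differentiating the Gaussian density gives
$$\langle T,\nabla^4\varphi(y)\rangle=E\big[(\mathbf 1_A(y+g)-1/2)\,\langle T,\mathrm{He}_4(g)\rangle\big],$$
where $\mathrm{He}_4(g)$ is the fourth Hermite tensor. Since $E\langle T,\mathrm{He}_4(g)\rangle^2=24|T|^2$, the left side is at most $\sqrt6\,|T|$ in absolute value.

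Now let $\xi\in\mathbb R^N$ have independent uniform coordinates, and let $g'\sim\mathcal N(0,I_N)$ be independent of it. Put $Y_\theta=U^\top(\sqrt\theta\,\xi+\sqrt{1-\theta}\,g')$, and let $u_t$ be row $t$ of $U$. Differentiate in $\theta$, then apply Gaussian integration by parts to $g_t'$ and (6) to $\xi_t$. The result is
$$\frac d{d\theta}E\varphi(Y_\theta)=\frac\theta2\,E\Big\langle\sum_t\psi(\xi_t)u_t^{\otimes4},\ \nabla^4\varphi(Y_\theta)\Big\rangle .$$
The first tensor has squared norm $\sum_{s,t}\psi(\xi_s)\psi(\xi_t)P_{st}^4\le(3/8)^2\Lambda$. Thus
$$|E\varphi(Y_1)-E\varphi(Y_0)|\le\tfrac14\cdot\tfrac38\sqrt{6\Lambda}\le\sqrt\Lambda/4 .$$
Finally, $(Y_1+g)/\sqrt2$ has the law of $U^\top e$, while $(Y_0+g)/\sqrt2$ is standard Gaussian. ∎

**Lemma 4** *Let $Z$ be an $N\times k$ matrix with independent entries distributed as $\varepsilon^*$, where $m=N-k\sim k^{3/4}/10$. Let $P$ project onto the orthogonal complement of its columns. Then $\sqrt\Lambda\le0.16+o(1)$ with probability tending to one as $k\to\infty$.*

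*Proof:* We use two results for independent standardized sub-Gaussian variables. Their constants $c,C>0$ depend only on the sub-Gaussian norm.

- For an $N'\times k$ matrix with i.i.d. such entries and $N'\ge k$, the least singular value is at most $t(\sqrt{N'}-\sqrt{k-1})$ with probability at most $(Ct)^{N'-k+1}+e^{-cN'}$ (Rudelson and Vershynin 2009).
- For a vector $z$ of such entries, the Hanson–Wright inequality (Rudelson and Vershynin 2013) states that
$$\Pr(|z^\top Mz-\mathrm{tr}\,M|>t)\le2\exp\big(-c\min\{t^2/\|M\|_F^2,\ t/\|M\|\}\big).$$

Fix $s\ne t$. Let $Y$ consist of rows $s$ and $t$ of $Z$, and let $Z'$ consist of the other rows. Almost surely $Z'$ has full column rank. Put $M=(Z'^\top Z')^{-1}$ and $\mu=\mathrm{tr}\,M$. By the Woodbury identity, the $\{s,t\}$ block of $P$ equals $(I_2+YMY^\top)^{-1}$.

The number $1/M_{ll}$ is the squared distance from column $l$ of $Z'$ to the span of its other columns. That span is independent of column $l$ and has codimension $m-1$. By Hanson–Wright, all these squared distances are at most $2m$, except with probability $2ke^{-cm}$. In that case $\mu\ge k/(2m)$.

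The singular value bound gives $\|M\|\le CN/m^2$, except with probability $O(e^{-cm})$. Outside these exceptional events,
$$\|M\|\le C\mu/m,\qquad \|M\|_F^2\le\mu\|M\|\le C\mu^2/m .$$
Now apply Hanson–Wright to the entries of $Y$, which are independent of $M$. Every entry of $YMY^\top-\mu I_2$ has magnitude at most $\mu m^{-0.4}$, except with probability $O(\exp(-cm^{0.2}))$. Inverting the $2\times2$ matrix gives, for large $k$,
$$P_{tt}\le\frac2\mu\le\frac{4m}k,\qquad |P_{st}|\le\frac{2m^{-0.4}}\mu\le\frac{4m^{0.6}}k .$$
A union bound covers all pairs $s,t$. Hence
$$\Lambda\le N(4m/k)^4+N^2(4m^{0.6}/k)^4=0.0256+o(1).\qquad∎$$

*Proof of Theorem 4:* For the first part, condition on $Z$. Let $P$ project onto the orthogonal complement of the constant vector and the columns of $Z$. Its rank is at least $N-k-1$. By (4), both $m$ and $\Lambda$ exceed any prescribed constant if $C$ is large enough.

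Subtracting from $x$ and $y$ their affine dependence on $Z$ leaves their *noise parts*. For each proposed direction, let $r$ be the standardized noise part of the proposed cause. Let $z$ be the standardized residual of the other noise part on $r$. Give this direction the score
$$|\mathrm{cum}(r,r,r,z)|+|\mathrm{cum}(r,r,z,z)|,$$
where cum denotes the joint cumulant.

The true direction has score zero. For the wrong direction, $r=a\varepsilon_1+b\varepsilon_2$ and $z=b\varepsilon_1-a\varepsilon_2$, where $a^2+b^2=1$ and $|a|,b$ are bounded below by a positive constant. The two cumulants are
$$c_{31}=ab\big(a^2\kappa_4(\varepsilon_1)-b^2\kappa_4(\varepsilon_2)\big),\qquad c_{22}=a^2b^2\big(\kappa_4(\varepsilon_1)+\kappa_4(\varepsilon_2)\big).$$
Since $ac_{31}+bc_{22}=a^2b\,\kappa_4(\varepsilon_1)$, the wrong direction has score at least $a^2b\kappa$.

Estimate the joint cumulants of the noise parts by polarizing $\hat\sigma^2$ and $\hat\kappa_4$ on the residual vectors $Px$ and $Py$. Choose the direction with the smaller estimated score. This rule is invariant under rescaling $x$ and $y$, so we may assume that both noise parts have variance 1.

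A binary quartic form is determined by its values in five fixed, pairwise nonparallel directions, and so is a binary quadratic form. Apply Lemma 2 with $p=7$ to five such unit-variance combinations of $\varepsilon_1,\varepsilon_2$. With probability at least $0.99$, all joint cumulants of orders 2 and 4 are estimated to any prescribed constant accuracy. The scores are $O(1)$-Lipschitz in these cumulants near their true values, because $b$ is bounded below. This proves the first part.

For the second part, it suffices to consider $N=n+\lfloor n^{3/4}/10\rfloor$, since an algorithm may discard samples. Let the $k$ covariates be independent roots distributed as $\varepsilon^*$. Draw $v,v'$ independently from $\mathcal N(0,\lambda^2I_k)$, once for the whole data set. In vector notation, set
$$x=Zv+\tilde x,\qquad y=Zv'+\tilde y .$$
Under the first hypothesis, $(\tilde x,\tilde y)=(\varepsilon_1,(\varepsilon_1+\varepsilon_2)/\sqrt2)$, so that $x\to y$ with weight $1/\sqrt2$. Under the second, the two are exchanged. For fixed $n$, the resulting models belong to $\mathcal M_n$ with probability tending to one as $\lambda\to\infty$.

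Let the columns of $U$ be an orthonormal basis for the complement of the columns of $Z$. Given $Z$ and the noises, the components of $x$ and $y$ in the column space of $Z$ are fixed shifts of $Zv$ and $Zv'$. The total variation cost of removing these shifts tends to zero as $\lambda\to\infty$. By dominated convergence, we may replace the data by
$$(Z,\ Zv,\ Zv',\ U^\top\tilde x,\ U^\top\tilde y)$$
at arbitrarily small cost.

Given $Z$, Lemma 3 allows us to replace $U^\top\varepsilon_1$ and $U^\top\varepsilon_2$ by independent standard Gaussians, at cost at most $\sqrt\Lambda/2$ under each hypothesis. After this replacement, the two hypotheses have the same law.

By Lemma 4, their original total variation distance is thus at most $0.16+o(1)$ for sufficiently large $\lambda$. Every algorithm has average error probability at least $0.42-o(1)$, which proves the second part. ∎

Lemma 2 estimates second moments to constant accuracy as soon as $N-k$ is a large constant. In the range $1\ll N-k\ll N^{3/4}$, an edge can therefore be detected, although in the worst case no method can orient it.

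**The sample size to second order.** Let $\mathcal M_n''\subset\mathcal M_n$ consist of the models whose standardized noises satisfy (3) and have a common, unknown fourth cumulant. This includes models with only uniform noises, or only Laplace noises, of unequal variances. No further condition is placed on the graph or its weights.

**Theorem 5** *On $\mathcal M_n''$ with $n\ge2$, all ancestor relations can be found in polynomial time, with probability at least $1-1/n$, whenever*
$$N-n\ge CN^{3/4}\log^4n .$$
*In particular, $n+O(n^{3/4}\log^4n)$ samples suffice. For large $n$, every algorithm using at most $n+n^{3/4}/10$ samples has worst-case error probability at least $0.4$.*

*Proof:* The lower bound follows from Theorem 4, whose hard models lie in $\mathcal M_n''$.

For the upper bound, let $\kappa_0\ge\kappa$ be the magnitude of the common fourth cumulant, and let $A=(I-B)^{-1}$. For ancestral $S$ and $j\notin S$, the variable $x_j$ is an affine function of $x_S$ plus
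$$e=\sum_{l\notin S}A_{jl}\sigma_l\varepsilon_l,$$
which is independent of $x_S$. Put $J(j,S)=|\kappa_4(e)|/\mathrm{Var}(e)^2$.

Call $j$ *ready* if all its parents lie in $S$. In that case $\mathrm{sd}(e)\le K$ and $J(j,S)=\kappa_0$.

If $j$ is not ready, take a longest path to $j$ from a parent outside $S$. Its last edge $l\to j$ is basic, so $A_{jl}=B_{jl}$. Also $l\notin S$, because $S$ is ancestral. If $\mathrm{sd}(e)\le4K$, then two coefficients of $e/\mathrm{sd}(e)=\sum_ch_c\varepsilon_c$ have magnitude at least $\gamma=\beta/(4K^2)$. Hence
$$J(j,S)=\kappa_0\sum_ch_c^4\le\kappa_0\max_ch_c^2\le\kappa_0-\kappa\gamma^2 .$$

Regress $x_j$ on $(1,x_S)$, compute $\hat\sigma$ and $\hat\kappa_4$ from the residual, and put $\hat J=|\hat\kappa_4|/\hat\sigma^4$. Call these estimates *accurate* if
$$\hat\sigma/\mathrm{sd}(e)\in(1/2,2)\qquad\text{and}\qquad|\hat J-J|\le\kappa\gamma^2/5 .$$
Let $\hat J_0$ be the largest $\hat J(j,\emptyset)$ among the nodes with $\hat\sigma\le2K$. If the estimates for $S=\emptyset$ are accurate, then $|\hat J_0-\kappa_0|\le\kappa\gamma^2/5$, since some node is a root. Declare $j$ ready when
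$$\hat\sigma\le2K\qquad\text{and}\qquad\hat J(j,S)\ge\hat J_0-\kappa\gamma^2/2 .$$
By the gap above, accurate estimates make this decision correct.

For each node $v$, start from $S=\emptyset$ and repeatedly add the node of smallest index, other than $v$, that is declared ready. If all decisions are correct, $S$ stays ancestral and never contains $v$ or a descendant of $v$. It eventually contains every other node, since the earliest missing one in a causal order would be ready. This determines all ancestor relations.

With correct decisions, the visited sets form a deterministic family of at most $n^2$ sets. It therefore suffices to prove accuracy for at most $n^3$ fixed pairs $(j,S)$. For each pair, the residual projection is independent of $e$ and has rank at least $N-n$. Apply (4) and Lemma 2 conditionally on that projection, with $p=5\log n$. For large $C$, all these estimates are accurate, except with probability at most $2n^3n^{-5}\le1/n$. ∎

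## Conclusion

A spectral test of regression residuals recovers the ancestor relations of a linear non-Gaussian model from $\Theta(n)$ samples in polynomial time, however dense or ill-conditioned the model is. For bounded weights, the exact graph costs $\Theta(n\log n)$ samples. High-order regression retains enough information to orient an edge until only about $N^{3/4}$ residual degrees of freedom remain.

Some questions remain open. The constant in Theorem 2 comes partly from a compactness argument, and we have not evaluated the method experimentally. We prove the leading constant 1 only under a common kurtosis, and do not know whether an efficient algorithm can attain it for all of $\mathcal M_n$. The second-order terms in Theorem 5 differ by a factor of $\log^4n$. Its lower bound uses one smooth noise law and large weights, so particular models may need fewer samples.

## References

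Anscombe, F. J. 1961. Examination of residuals. In *Proceedings of the Fourth Berkeley Symposium on Mathematical Statistics and Probability*, volume 1, 1–36.

Auddy, A., and Yuan, M. 2025. Large-dimensional independent component analysis: Statistical optimality and computational tractability. *Annals of Statistics* 53.

Cai, R.; Zhang, Z.; and Hao, Z. 2017. SADA: A general framework to support robust causation discovery with theoretical guarantee. arXiv:1707.01283.

Cook, R. D., and Weisberg, S. 1991. Comment on "Sliced inverse regression for dimension reduction". *Journal of the American Statistical Association* 86:328–332.

Fathi, M. 2021. Higher-order Stein kernels for Gaussian approximation. *Studia Mathematica* 256:241–258.

Latała, R. 2005. Some estimates of norms of random matrices. *Proceedings of the American Mathematical Society* 133:1273–1282.

Li et al. 2026. Independence test for linear non-Gaussian data and applications in causal discovery. In *International Conference on Learning Representations*.

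Lukacs, E., and Laha, R. G. 1964. *Applications of Characteristic Functions*. Hafner.

Oh, S.; Han, S.; and Park, G. 2025. Optimal estimation of linear non-Gaussian structure equation models. In *International Conference on Artificial Intelligence and Statistics*.

Oh, S.; Han, S.; and Park, G. 2026. The statistical cost of causal discovery with feedback. arXiv:2609.34050.

Peters, J.; Mooij, J. M.; Janzing, D.; and Schölkopf, B. 2014. Causal discovery with continuous additive noise models. *Journal of Machine Learning Research* 15:2009–2053.

Rio, E. 2009. Moment inequalities for sums of dependent random variables under projective conditions. *Journal of Theoretical Probability* 22:146–163.

Rudelson, M., and Vershynin, R. 2009. Smallest singular value of a random rectangular matrix. *Communications on Pure and Applied Mathematics* 62:1707–1739.

Rudelson, M., and Vershynin, R. 2013. Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability* 18(82):1–9.

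Shimizu, S.; Hoyer, P. O.; Hyvärinen, A.; and Kerminen, A. 2006. A linear non-Gaussian acyclic model for causal discovery. *Journal of Machine Learning Research* 7:2003–2030.

Shimizu, S., et al. 2011. DirectLiNGAM: A direct method for learning a linear non-Gaussian structural equation model. *Journal of Machine Learning Research* 12:1225–1248.

Sogawa, Y., et al. 2011. Estimating exogenous variables in data with more variables than observations. *Neural Networks* 24:875–880.

Vershynin, R. 2012. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*, 210–268. Cambridge University Press.

Wang, Y. S., and Drton, M. 2020. High-dimensional causal discovery under non-Gaussianity. *Biometrika* 107:41–59.

Yanashima, S.; Kanamori, K.; and Suzuki, H. 2026. AdaPS-LiNGAM: Adaptive predecessor selection for linear non-Gaussian acyclic models under small-sample settings. arXiv:2610.09782.

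Zhang, H.; Zhou, S.; Yan, C.; Guan, J.; and Wang, X. 2019. Recursively learning causal structures using regression-based conditional independence test. In *AAAI Conference on Artificial Intelligence*.
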